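# ELIMINATION OF MEMORY FROM CONVERGENT MULTISTEP ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A multistep algorithm is a one-step algorithm in a space enlarged by a memory variable. We show that on a separable metric space this enlargement can be undone. If all accumulation points of all runs are solutions, then the memory can be replaced by a fixed function of the current iterate without losing that property. The resulting one-step algorithm also inherits boundedness, convergence of the whole sequence, and Q-rates in a prescribed error measure. Separability is necessary.

For Borel data on Polish spaces the function can be chosen universally measurable. For randomized algorithms with such data, which converge almost surely from every starting point, a Borel function preserves almost sure convergence from any prescribed initial distribution. These are existence theorems: the function depends on the problem being solved.

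## 1. Introduction

Zoutendijk's methods of feasible directions [17] avoid jamming by passing a tolerance $\varepsilon$ from each iteration to the next. Polak [13] found that the tolerance can be returned to its initial value at every iteration, and so obtained one-step methods with a much shorter convergence proof. Klessig [11] and Polak and Tishyadhigama [14] developed convergence theorems for methods that keep the memory. In [14] the pair $(x,\varepsilon)$ is the state of a one-step method in a larger space, and the same treatment is proposed for quasi-Newton and conjugate directions methods.

This raises a basic question. Is Polak's simplification special to feasible directions, or does every convergent multistep method contain a convergent one-step method in the original space?

The difficulty is that many runs may pass through one point, each with a different memory. A one-step rule has to choose a single memory for that point. Its runs can then pass from one run of the original method to another infinitely often, and a theorem about the original runs says nothing about them.

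We show that on a separable metric space a good choice always exists. Every infinite run of the resulting one-step method is dominated asymptotically by a single run of the multistep method. No cost function, continuity or compactness is needed, and the solution set and the memory space are arbitrary. By a different argument, we prove a corresponding theorem for randomized methods with Borel data. The almost sure stationarity theorem for gradient sampling [3] is an example of the kind of guarantee considered there. We also treat complexity bounds, and show that the reduction fails on every nonseparable metric space.

The closest earlier results lie outside nonlinear programming. In control theory, asymptotic controllability is known to imply stabilization by feedback, under uniform stability hypotheses [4, 9]. Grädel and Walukiewicz [6] proved that parity games with priorities in $\mathbb N$ can be won without memory. Applied to a compact exhaustion of the set of nonsolutions, their theorem gives part (i) of our Corollary (11) for closed solution sets in $\mathbb R^n$, without measurability. That reduction does not cover infinite dimensions, general solution sets, or convergence to a limit that depends on the run. For stochastic systems, Hill [7] obtained good time-dependent strategies for a broad class of asymptotic objectives on finite state spaces. Kiefer, Mayr, Shirmohammadi and Totzke [10] showed that transience in countable Markov decision processes needs no memory.

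Several of our tools come from this literature. Choosing a least history by a well-ordering goes back to Schmidt [15]; see also [5]. Lexicographic comparison to a depth that depends on the current point appears in [6]. Our signatures are modeled on the scales of descriptive set theory [8]. They record the past of a run in such a way that a limit of signatures again describes a run, and this supplies both the depth of comparison and the dominating run. The final step of the randomized proof is Ornstein's method [12] of fixing a strategy on successive regions, as used in [10].

## 2. Multistep Algorithms and Reset Rules

Let $X$ be a metric space, $\Sigma\subset X$ a set of solutions, and $M$ a set of memory values. Let $S\subset X\times M$ be a nonempty set of initial states, and let $A$ assign a nonempty subset of $X\times M$ to each point of $X\times M$. We write $\mathbb N=\{0,1,2,\dots\}$.

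**(1) Algorithm Model.**

*Step 0:* Choose $(x_0,m_0)\in S$ and set $i=0$.

*Step 1:* If $x_i\in\Sigma$, stop.

*Step 2:* Compute any $(x_{i+1},m_{i+1})\in A(x_i,m_i)$.

*Step 3:* Increase $i$ by one and return to Step 1.

In Zoutendijk's method $m$ is the tolerance. It may also be a previous search direction, a quasi-Newton matrix, or the entire past. The map $A$ is set-valued to allow for inexact line searches and for subproblems with several solutions.

A *run* is a sequence constructed by (1), and a *history* is a finite initial segment of a run. The *steps* of a run are the triples $(x_i,m_i,x_{i+1})$. They belong to $(X\setminus\Sigma)\times M\times X$. Let $X_0$ be the set of points of $X$ that occur in runs.

**(2) Assumption.** In every infinite run of (1), all accumulation points of $\{x_i\}$ lie in $\Sigma$.

**(3) Definition.** A *reset rule* is a map $\mu:X_0\setminus\Sigma\to M$ such that each state $(x,\mu(x))$ occurs in some run of (1).

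A reset rule defines a one-step method on $X_0$.

**(4) Algorithm Model.**

*Step 0:* Choose $x_0\in X_0$ and set $i=0$.

*Step 1:* If $x_i\in\Sigma$, stop.

*Step 2:* Compute any $(x_{i+1},m')\in A(x_i,\mu(x_i))$ and discard $m'$.

*Step 3:* Increase $i$ by one and return to Step 1.

The steps of (4) are the triples $(x_i,\mu(x_i),x_{i+1})$, and each of them is a step of some run of (1). The rule chooses only the memory. Every outcome allowed by $A$ remains possible. Polak's method is Zoutendijk's method with the constant rule $\mu\equiv\varepsilon_0$. In general, even continuous rules do not suffice.

**(5) Example.** Let $X=\mathbb R$, $\Sigma=\{0\}$, $M=\{1,2,\dots\}$, $S=X\times M$, and
$$A(x,m)=\{(x-\operatorname{sign}(x)/m,\;m+1)\}.$$
This is the subgradient method for $|x|$, and all its infinite runs converge to $0$. A continuous reset rule is constant on each open half-line. From an irrational starting point it produces a bounded infinite run whose steps do not tend to zero. That run has a nonzero accumulation point.

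We next introduce a way of comparing runs. Suppose that $X$ is separable. Let $\mathcal U$ be the family of open balls with rational radii and centers in a fixed countable dense set. For $Y\subset X$, let $E(Y)$ be the set of steps that start in $Y$.

**(6) Definition.** A *test family* is a sequence $E_0,E_1,\dots$ of subsets of $(X\setminus\Sigma)\times M\times X$, with $E_0=E(X)$, which includes $E(U)$ and $E(X\setminus U)$ for every $U\in\mathcal U$. For a run $\omega$ of (1) or (4), let
$$I(\omega)=\{k\mid \text{infinitely many steps of }\omega\text{ lie in }E_k\}.$$

Any countable collection of further sets may be added to a test family.

**(7) Lemma.** *Let $\omega$ and $\omega'$ be infinite runs, with iterates $x_i$ and $y_i$, and suppose that $I(\omega)\subset I(\omega')$.*

*(i) Every accumulation point of $\{x_i\}$ is an accumulation point of $\{y_i\}$.*

*(ii) If $\{y_i\}$ is bounded, so is $\{x_i\}$. If $y_i\to\hat y$, then $x_i\to\hat y$.*

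*(iii) Let $\varphi$ be a real function of steps, and suppose that the test family includes $\{\varphi>t\}$ for all rational $t$. Then the upper limit of $\varphi$ along $\omega$ is at most its upper limit along $\omega'$.*

*Proof.* A point is an accumulation point exactly when each $U\in\mathcal U$ containing it is visited infinitely often. This gives (i). If $y_i$ eventually lies in $U$, then the test set $E(X\setminus U)$ shows that $x_i$ eventually lies in $U$. This gives (ii). For (iii), if $\varphi>t$ infinitely often along $\omega$, with $t$ rational, then the same holds along $\omega'$. ∎

## 3. The Essential Properties of Histories and the Reset Theorem

Throughout this section $X$ is separable and a test family is fixed. We speak of the *Borel case* when $X$ and $M$ are Polish spaces and $\Sigma$, $S$, the graph of $A$ and all the $E_k$ are Borel sets.

Let $H$ be the set of histories. Let $N_k(h)$ be the number of steps of $h$ that lie in $E_k$, so that $N_0(h)$ is the length of $h$. The following coding lets us treat the general case and the Borel case together.

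**(8) Lemma.** *There are a well-ordered set $\Lambda$ and a map $\pi$ of $\Lambda^{\mathbb N}$ onto $H$ such that, in the product of the discrete topologies,*

*(i) each function $N_k\circ\pi$ is locally constant;*

*(ii) the set of pairs $(a,b)$ for which $\pi(a)$ is an initial segment of $\pi(b)$ is closed.*

*In the Borel case we may take $\Lambda=\mathbb N$ and $\pi$ continuous.*

*Proof.* In general, well-order $H$ and put $\Lambda=H$ and $\pi(a)=a(0)$.

In the Borel case, $H$ is a Borel subset of the disjoint union of the spaces $(X\times M)^{n+1}$. The graph of the Borel map $h\mapsto(N_k(h))_k\in\mathbb N^{\mathbb N}$ is a nonempty Borel subset of a Polish space. It is therefore a continuous image of $\mathbb N^{\mathbb N}$ [8]. Let $\pi$ be the first component of such a parametrization. Continuity of the second component gives (i). Continuity of $\pi$ gives (ii), since being an initial segment is a closed relation. ∎

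A *code* is a finite sequence $c=(a_0,\dots,a_n)$ in $\Lambda^{\mathbb N}$ such that $\pi(a_j)$ has length $j$ and, for $j<n$, is an initial segment of $\pi(a_{j+1})$. It represents the history $\pi(a_n)$. Every history has a code. If $h'$ extends $h$, then every code of $h$ extends to a code of $h'$.

Adjoin a largest element $\infty$ to $\Lambda$ and to $\mathbb N$. For $j,l,k\in\mathbb N$ and $p\ge1$, define
$$D_{j,l}(c)=\begin{cases}a_j(l),&j\le n,\\ \infty,&j>n,\end{cases}\qquad
T_{k,p}(c)=\min\{j\le n\mid N_k(\pi(a_j))\ge p\},$$
with $\min\emptyset=\infty$. Arrange these countably many functions in one sequence in which $T_{k,p}$ always precedes $T_{k,p+1}$. The resulting sequence of values $\sigma(c)$ is the *signature* of $c$.

We write $\sigma(c)|n$ for the first $n$ coordinates. For fixed $n$, such tuples are well-ordered by the lexicographic order, which we denote by $\preceq$.

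**(9) Essential Properties.**

*(i) If $c^+$ extends $c$ by one step, then $\sigma(c^+)\le\sigma(c)$ in every coordinate.*

*(ii) Suppose also that the added step lies in $E_k$, that $T_{k,p}$ is among the first $n$ coordinates, and that $\sigma(c^+)|n=\sigma(c)|n$. Then $T_{k,p}(c)<\infty$.*

*(iii) Let $c_0,c_1,\dots$ be codes along which every coordinate of the signature is eventually constant. Then there is a history or an infinite run $\beta$ of (1) that has at least $p$ steps in $E_k$ whenever the eventual value of $T_{k,p}$ is finite.*

*Proof.* (i) Under extension, a coordinate can change only if it was equal to $\infty$.

(ii) Otherwise $c$ has $q<p$ steps in $E_k$. The added step makes $T_{k,q+1}$ finite, and this coordinate is among the first $n$.

(iii) Let $L$ be the set of $j$ for which $D_{j,0}(c_i)$ is eventually different from $\infty$. It is a nonempty initial segment of $\mathbb N$. For $j\in L$, the $j$th entry of $c_i$ converges in $\Lambda^{\mathbb N}$ to some $a_j$. By Lemma (8), $\pi(a_j)$ has length $j$, and these histories extend one another. Let $\beta$ be their union.

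Suppose that $T_{k,p}(c_i)=j<\infty$ for all large $i$. Then $j\in L$, and local constancy gives $N_k(\pi(a_j))\ge p$. ∎

**(10) Theorem.** *Suppose that $X$ is separable and that Assumption (2) holds. For every test family there is a reset rule $\mu$ with the following property: for each infinite run $\omega$ of (4) there is an infinite run $\omega'$ of (1) such that*
$$I(\omega)\subset I(\omega').$$
*In the Borel case $\mu$ can be chosen measurable with respect to the $\sigma$-algebra generated by the analytic sets, and hence universally measurable.*

*Proof.* **Construction of the rule.** Fix $x\in X_0\setminus\Sigma$. Let $C_0(x)$ be the set of codes of histories whose last iterate is $x$. Let $C_{n+1}(x)$ consist of the elements of $C_n(x)$ that minimize the $(n+1)$st coordinate of the signature. These sets are nonempty. Let $s(x)$ be the sequence of the minimum values. Then $s(x)|n$ is the lexicographically least value of $\sigma(c)|n$ on $C_0(x)$, and $C_n(x)$ is the set where this value is attained.

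Choose $c_n\in C_n(x)$ for each $n$. The signatures of these codes converge coordinatewise to $s(x)$, so (9)(iii) supplies a history or run $\beta$. Since $x\notin\Sigma$, Assumption (2) shows that $\beta$ visits some $U\in\mathcal U$ containing $x$ only finitely often. Hence there is a coordinate $T_{k,p}$ such that
$$E_k=E(U)\text{ for some }U\in\mathcal U\text{ containing }x,\qquad s(x)\text{ has the value }\infty\text{ at }T_{k,p}.$$
Call the first such coordinate the *cutoff* of $x$, and let $n(x)\ge1$ be its position. Choose $r(x)\in C_{n(x)}(x)$, and let $\mu(x)$ be the last memory value of the history represented by $r(x)$. This is a reset rule.

**A monotonicity relation.** Let $\omega$ be an infinite run of (4), with iterates $x_i$. Put $c_i=r(x_i)$. The $i$th step of $\omega$ extends $c_i$ to a code $c_i^+\in C_0(x_{i+1})$. By minimality and (9)(i),
$$s(x_{i+1})|n\;\preceq\;\sigma(c_i^+)|n\;\preceq\;\sigma(c_i)|n\;=\;s(x_i)|n
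\qquad\text{whenever }n\le n(x_i). \tag{10a}$$
Suppose that $n\le n(x_i)$ for all large $i$. Since $\preceq$ is a well-order, the four terms of (10a) are then equal, and independent of $i$, for all large $i$.

**The cutoffs tend to infinity.** Suppose that $n=\liminf n(x_i)$ is finite. Choose $i$ with $n(x_i)=n$, so large that equality holds throughout (10a). Let $T_{k,p}$ be the cutoff of $x_i$. The $i$th step starts at $x_i$, so it lies in $E_k$. By (9)(ii), $T_{k,p}(c_i)<\infty$. But $\sigma(c_i)|n=s(x_i)|n$, and $s(x_i)$ equals $\infty$ at its cutoff. This contradiction proves that $n(x_i)\to\infty$.

**The dominating run.** It follows that for every $n$ the terms of (10a) are eventually equal and constant. Thus (9)(iii) applies to the codes $c_i$ and gives a history or run $\omega'$.

Let $k\in I(\omega)$ and $p\ge1$. Choose $n$ so that $T_{k,p}$ is among the first $n$ coordinates. There are arbitrarily large $i$ for which the $i$th step lies in $E_k$. By (9)(ii), the eventual value of $T_{k,p}(c_i)$ is finite. So $\omega'$ has at least $p$ steps in $E_k$, for every $p$. Taking $k=0$ shows that $\omega'$ is infinite, and we conclude that $I(\omega)\subset I(\omega')$.

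**Measurability.** In the Borel case the codes form a closed subset of the disjoint union of the spaces $(\mathbb N^{\mathbb N})^{n+1}$. The last state depends continuously on the code. Each coordinate of the signature is locally constant and takes countably many values. Hence, for each $n$-tuple $t$, the set
$$Y_t=\{x\in X_0\setminus\Sigma\mid \sigma(c)|n=t\text{ for some }c\in C_0(x)\}$$
is analytic. We have
$$\{x\mid s(x)|n=t\}=Y_t\setminus\bigcup_{t'\prec t}Y_{t'}.$$
Thus all coordinates of $s$, and therefore also $n(\cdot)$, are measurable in the stated sense.

The Jankov–von Neumann theorem [1, Proposition 7.49] says that an analytic relation between Polish spaces has a selection measurable in this sense. It gives a measurable choice $r_t(x)\in C_0(x)$ on $Y_t$, with $\sigma(r_t(x))|n=t$. Take $r(x)=r_t(x)$ for $t=s(x)|n(x)$. ∎

**(11) Corollary.** *Suppose that $X$ is separable and that Assumption (2) holds. Let countably many real functions $\varphi_j$ of steps be given. There is one reset rule for which all of the following hold.*

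*(i) All accumulation points of infinite runs of (4) lie in $\Sigma$.*

*(ii) If every run of (1) is finite, or if every run is bounded, the same is true of (4).*

*(iii) If every infinite run of (1) converges, then every infinite run of (4) converges to the limit of some run of (1).*

*(iv) Any bound $\limsup\varphi_j\le t$ or $\limsup\varphi_j<t$ that holds on all infinite runs of (1) holds on all infinite runs of (4).*

*Proof.* Add the sets $\{\varphi_j>t\}$, with $t$ rational, to the test family. Then apply Theorem (10) and Lemma (7). ∎

For an error measure $e$ that is positive outside $\Sigma$, the choice $\varphi(x,m,x')=e(x')/e(x)^p$ covers Q-linear, Q-superlinear and Q-quadratic convergence. Other choices cover convergence of an optimality function to zero, eventual identification of a given active set, and boundedness of quasi-Newton matrices. In a separable Hilbert space, the functions $\pm\langle x,e_j\rangle$ for an orthonormal basis $\{e_j\}$, together with Lemma (7), show that weak convergence is inherited too.

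## 4. A Reset Theorem for Randomized Algorithms

Theorem (10) does not apply to an almost sure guarantee, because the dominating run might lie in the exceptional null set. We need a different construction.

Let $X$ and $M$ be Polish, and let $\Sigma\ne X$ and the test family be Borel. Let $\Gamma\subset X\times M$ be a Borel set of permitted states that contains the graph of a Borel initialization $m^0:X\to M$. Step 2 of (1) now draws the next state from a Borel transition kernel on $\Gamma$. Let $q(\cdot\mid x,m)$ be the distribution of the next iterate.

In this section a reset rule is a Borel map $\mu:X\to M$ with graph in $\Gamma$. It defines the Markov chain
$$x_{i+1}\sim q(\cdot\mid x_i,\mu(x_i)).$$
We write $P^\mu_\nu$ for the law of $(x_i,\mu(x_i))_{i\ge0}$ when $x_0$ has distribution $\nu$. We continue a stopped run by repeating its last iterate, so that $q(\cdot\mid x,m)$ is the unit mass at $x$ for $x\in\Sigma$. These repetitions do not count as steps.

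Identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$. For $x\in X$, let $J_x$ be the set of indices of the tests $E(U)$ with $x\in U\in\mathcal U$.

**(12) Definition.** A family $\mathcal J$ of subsets of $\mathbb N$ is *admissible* if it is universally measurable, contains all subsets of its members, and contains no $J_x$ with $x\notin\Sigma$. The associated *guarantee* is the event $W=\{\omega\mid I(\omega)\in\mathcal J\}$.

The sets that include no $J_x$ with $x\notin\Sigma$ form a coanalytic, and hence admissible, family. Its guarantee says that all accumulation points are solutions. We may require in addition that there be a $z\in\Sigma$ such that $I(\omega)$ omits the index of $E(X\setminus U)$ whenever $z\in U\in\mathcal U$. This condition is analytic. It gives the guarantee that the run stops or converges to a solution. Bounds on upper limits of Borel functions can be added in the same way.

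A *control law* is a probability law for a sequence $(x_i,m_i)$ in $\Gamma$ under which $x_{i+1}$ has conditional distribution $q(\cdot\mid x_i,m_i)$, given the states up to time $i$. The memory values may be chosen in any way. Both the original algorithm and the reset algorithms define control laws.

Let $\mathcal F_i$ be generated by $x_0,m_0,\dots,m_{i-1},x_i$. An event is *invariant* if it is unaffected by deleting the first state. We use three standard facts of dynamic programming; see [16] and [1, Chapters 7 and 9].

**(13) Facts.**

(i) Under a control law, the conditional law of the future given $\mathcal F_i$ is almost surely a control law starting at $x_i$. Switching at a stopping time to a control law chosen universally measurably from the current point produces a control law.

(ii) For a Borel event $G$, let $u(x)$ be the infimum of the probability that $G$ fails, over all control laws starting at $x$. Then each set $\{u<t\}$ is analytic. On it one can choose, universally measurably, a control law with failure probability less than $t$.

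(iii) Let $g\ge0$ be a bounded Borel cost per step, and allow quitting at cost $1$. The infimal expected total cost $V(x)$ is universally measurable and satisfies
$$V(x)=\min\Big\{1,\ \inf_{m:(x,m)\in\Gamma}\int\big[g(x,m,x')+V(x')\big]\,q(dx'\mid x,m)\Big\}.$$
The inner infimum is attained, within any positive Borel tolerance, by a universally measurable choice of $m$.

The first lemma changes a control law so that an event in the distant future can eventually be read from the current iterate.

**(14) Lemma.** *Let $W_0\subset W_1$ be invariant Borel events, let $B$ be a Borel set of steps, and let $D\in\mathcal F_T$. Put*
$$N=D\cap\{\text{no step with index }i\ge T\text{ lies in }B\}.$$
*Suppose that a control law $P$ satisfies $P(W_1\cap N)>p$. Then there are a Borel set $R\subset X$ and a control law $P'$, equal to $P$ on $\mathcal F_T$, such that with $P'$-probability greater than $p$ the event $W_1\cap N$ occurs together with one of the following:*

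*(a) $x_i\in R$ for all large $i$, and $W_0$ occurs;*

*(b) $x_i\notin R$ for all large $i$, and $W_0$ does not occur.*

*Proof.* Let $G$ be the event that $W_0$ occurs and no step lies in $B$, and let $u$ be as in (13)(ii). By (13)(i),
$$u(x_i)\le1-P(W_0\cap N\mid\mathcal F_i)\qquad(i\ge T).$$
Lévy's zero-one law shows that $u(x_i)\to0$ almost surely on $W_0\cap N$.

Choose $\eta\in(0,1)$ with $P(W_1\cap N)-2\eta>p$. Then choose $\theta\in(0,1)$ with
$$P\big(0<\liminf u(x_i)\le\theta\big)<\eta.$$
Put $R=\{u<\theta\}$, and let $\tau$ be the first $i\ge T$ with $u(x_i)<\theta\eta$. Define $P'$ by following $P$ until time $\tau$ and then switching to a law under which $G$ fails with probability less than $\theta\eta$.

After the switch, the conditional probability that $G$ fails for the new path is a martingale. It starts below $\theta\eta$ and dominates $u(x_i)$. By the maximal inequality, it stays below $\theta$ forever with probability at least $1-\eta$. In that case the iterates remain in $R$, and $G$ occurs almost surely by Lévy's law. Hence the $P'$-probability that $\tau<\infty$, $W_1\cap N$ and (a) all hold is at least
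$$P(W_1\cap N\cap\{\tau<\infty\})-\eta.$$

On $\{\tau=\infty\}$ the two laws agree and $\liminf u(x_i)>0$. So $W_0$ fails almost surely on $N\cap\{\tau=\infty\}$. Outside an event of probability less than $\eta$, we also have $\liminf u(x_i)>\theta$ there, which gives (b). Adding the two cases gives a probability of at least $P(W_1\cap N)-2\eta>p$.

Finally, replace $R$ by a Borel set that differs from it by a set which is null for the $P'$-distribution of every $x_i$. ∎

**(15) Lemma.** *Let $W$ be the guarantee of an admissible family $\mathcal J$, and let $p\in(0,1)$. Suppose that a control law $P$ with initial distribution $\nu$ satisfies $P(W)>p$. Then there are a reset rule $\mu$ and an invariant Borel event $W'\subset W$ such that $P^\mu_\nu(W')>p$.*

*Proof.* For a set $F$ of steps, let $\operatorname{Fin}(F)$ be the event that only finitely many steps lie in $F$.

**Reduction to countably many finite conditions.** Fix $p'$ with $p<p'<P(W)$. By inner regularity there is a compact $\mathcal C\subset\mathcal J$ with $P(I\in\mathcal C)>p'$. Add to $\mathcal C$ all subsets of its members. It remains compact, being the image of $\mathcal C\times\{0,1\}^{\mathbb N}$ under intersection, and it remains inside $\mathcal J$. Put $O=\{I\in\mathcal C\}$.

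Let $K_1,K_2,\dots$ enumerate the finite subsets of $\mathbb N$ that do not belong to $\mathcal C$. Since $\mathcal C$ is closed and contains the subsets of its members, a set belongs to $\mathcal C$ exactly when it includes no $K_n$. Thus
$$O=\bigcap_{n\ge1}\ \bigcup_{k\in K_n}\operatorname{Fin}(E_k). \tag{15a}$$

**Removal of the unions.** Starting from $P_0=P$ and $T_0=0$, we construct Borel sets of steps $B_n$, strictly increasing times $T_n$, and control laws $P_n$ equal to $P_{n-1}$ on $\mathcal F_{T_{n-1}}$, such that
$$B_n\supset\bigcap_{k\in K_n}E_k,\qquad
\operatorname{Fin}(B_n)\subset\bigcup_{k\in K_n}\operatorname{Fin}(E_k),\qquad
P_n(O\cap N_n)>p'. \tag{15b}$$
Here $N_n$ is the event that, for each $l$ with $1\le l\le n$, no step with index $i\ge T_l$ lies in $B_l$.

Suppose that stage $n-1$ is complete, and list the sets $E_k$, $k\in K_n$, as $F_1,\dots,F_r$. By (15a), the event
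$$N_{n-1}\cap O\cap\bigcup_j\operatorname{Fin}(F_j) \tag{15c}$$
has probability greater than $p'$. If $r\ge2$, apply Lemma (14) with $T=T_{n-1}$, $B=\bigcup_{l<n}B_l$, $N=N_{n-1}$, and
$$W_0=O\cap\operatorname{Fin}(F_1),\qquad W_1=O\cap\bigcup_j\operatorname{Fin}(F_j).$$
For $j\ge2$, let $F_j'$ consist of the steps that leave $R$, the steps in $F_1$ that start in $R$, and the steps in $F_j$ that start outside $R$.

Clearly $F_j'\supset F_1\cap F_j$. A path in $\operatorname{Fin}(F_j')$ eventually stays in $R$ or eventually stays outside it. Hence
$$\operatorname{Fin}(F_j')\subset\operatorname{Fin}(F_1)\cup\operatorname{Fin}(F_j).$$
On $W_1$, each of the alternatives (a) and (b) implies $\operatorname{Fin}(F_j')$ for some $j\ge2$. So, under the new law, (15c) still has probability greater than $p'$ when the list is replaced by $F_2',\dots,F_r'$.

Repeat until one set remains. Call this set $B_n$, and call the last law $P_n$. Then $P_n(O\cap N_{n-1}\cap\operatorname{Fin}(B_n))>p'$, and a sufficiently large $T_n$ gives (15b).

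**A cost function.** The restrictions of $P_n$ to $\mathcal F_{T_n}$ are consistent. They define a control law $P_\infty$ with initial distribution $\nu$. Call the $i$th step a *violation* if it lies in some $B_l$ with $T_l\le i$. By (15b), a violation before time $T_n$ has probability at most $1-p'$. Hence the $P_\infty$-probability of any violation is at most $1-p'$.

Choose $0<\eta<p'-p$, and put
$$\gamma_n=\frac{\eta\,2^{-n}}{T_n+1},\qquad g=\sum_{n\ge1}\gamma_n\mathbf 1_{B_n}.$$
Follow $P_\infty$ and quit immediately after the first violation. At most $T_n+1$ of the steps taken lie in $B_n$, so their total cost is at most $\eta$. The function $V$ of (13)(iii) therefore satisfies
$$\int V\,d\nu\le1-p'+\eta<1-p.$$

For $x\notin\Sigma$, let $g_0(x)$ be the sum of the $\gamma_n$ for which $K_n\subset J_x$. This function is Borel. It is positive because $J_x\notin\mathcal C$. By the first inclusion in (15b), $g(x,m,x')\ge g_0(x)$.

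**The rule.** By (13)(iii), choose a universally measurable $\mu$ such that
$$\int\big[g(x,\mu(x),x')+V(x')\big]\,q(dx'\mid x,\mu(x))\le V(x)+\tfrac12 g_0(x)$$
whenever $x\notin\Sigma$ and $V(x)<1$. Put $\mu=m^0$ elsewhere. Under this rule the process
$$V(x_i)+\tfrac12\sum_{j<i}g(x_j,\mu(x_j),x_{j+1}),$$
stopped when $V(x_i)=1$, is a nonnegative supermartingale. With probability greater than $p$ it is never stopped. On that event the total cost is almost surely finite, so that $W'=\bigcap_n\operatorname{Fin}(B_n)$ occurs. By (15a) and (15b), $W'\subset O\subset W$.

There is a Borel set, of full measure for every $x_i$, on which $\mu$ is Borel. Replacing $\mu$ by $m^0$ outside this set makes it Borel and leaves the law of the chain unchanged. ∎

**(16) Theorem.** *In the setting of this section, let $W$ be the guarantee of an admissible family. Suppose that, for every $x\in X$, the multistep algorithm started at $(x,m^0(x))$ satisfies $W$ almost surely. Then for every Borel probability measure $\nu$ on $X$ there is a Borel reset rule $\mu$ such that*
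$$P^\mu_\nu(W)=1.$$
*In particular, this applies to the guarantee that all accumulation points are solutions, and to the guarantee that the run stops or converges to a solution.*

*Proof.* We construct Borel sets $\Gamma=\Gamma_1\supset\Gamma_2\supset\cdots$. Each contains the graph of a Borel map. Each also supports control laws $P_x$, starting at $x$ and Borel in $x$, with $P_x(W)=1$. For $\Gamma_1$ these are the laws of the given algorithm.

Apply Lemma (15) within $\Gamma_k$ to $\int P_x\,\nu(dx)$. It gives a rule $\mu_k$ with graph in $\Gamma_k$ and an invariant Borel event $W_k\subset W$ with $P_\nu^{\mu_k}(W_k)>1-2^{-k}$. Let $v_k(x)$ be the probability of $W_k$ under $\mu_k$, starting from $x$. This function is Borel. Under $\mu_k$, the process $v_k(x_i)$ is a martingale that converges to the indicator of $W_k$. Put
$$R_k=\{v_k\ge\tfrac12\},\qquad
\Gamma_{k+1}=\{(x,m)\in\Gamma_k\mid x\notin R_k\ \text{or}\ m=\mu_k(x)\}.$$
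The set $\Gamma_{k+1}$ contains the graph of $\mu_k$.

To obtain the required laws on $\Gamma_{k+1}$, alternate between two kinds of phases. From the current point $x$, follow $P_x$ until the iterate lies in $R_k$. Then follow $\mu_k$ until $v_k<\frac14$, and begin again. By optional stopping, each phase of the second kind lasts forever with conditional probability at least $\frac13$. So almost surely there is a last phase. If it is of the first kind, $W$ holds almost surely because $P_x(W)=1$ and $W$ is invariant. If it is of the second kind, $v_k(x_i)$ does not tend to $0$, so $W_k$ holds almost surely. This completes the induction.

For $l>k$ the rules $\mu_l$ and $\mu_k$ agree on $R_k$. Define $\mu=\mu_k$ on $R_k$, and $\mu=m^0$ outside $\bigcup_kR_k$. The maximal inequality for $1-v_k(x_i)$ shows that, under $P_\nu^{\mu_k}$, some iterate lies outside $R_k$ with probability at most $2\cdot2^{-k}$. The laws $P_\nu^\mu$ and $P_\nu^{\mu_k}$ agree on paths that stay in $R_k$. Therefore $P_\nu^\mu(W)\ge1-3\cdot2^{-k}$ for every $k$. ∎

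## 5. Complexity Bounds and the Limits of the Reduction

We return to Models (1) and (4). A bound such as $e(x_i)=O(1/i^2)$ involves the iteration number, so Corollary (11) does not cover it. A ranking argument of a standard kind preserves such a bound, although with a rule that may differ from that of Theorem (10).

**(17) Theorem.** *Let $e:X\setminus\Sigma\to(0,\infty)$, and let $b_i>0$ decrease to $0$. Suppose that $e(x_i)=O(b_i)$ on each infinite run of (1). Then there is a reset rule such that each infinite run of (4) satisfies $e(x_{i_0+i})=O(b_i)$ for some $i_0$.*

*If $e(x_i)\le b_i$ at every nonsolution iterate of every run of (1), then the same bound holds for (4).*

*Proof.* Consider histories $h$ that end outside $\Sigma$, and write $|h|$ for their length. Put
$$C(h)=\max_{j\le|h|}\lceil e(x_j)/b_j\rceil.$$
Write $h'\lhd h$ if $h'$ extends $h$ and $C(h')>C(h)$. By hypothesis this relation is well founded. Let $\rho(h)$ be the ordinal rank of $h$. Under extension $\rho$ does not increase, and it decreases whenever $C$ increases. Thus the pair $(\rho,C)$ does not increase lexicographically.

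Among the histories ending at $x$, consider those for which this pair is least. Their lengths are bounded, because $0<e(x)\le C\,b_{|h|}$. Let $r(x)$ be a longest one, and let $\mu(x)$ be its last memory value.

Along an infinite run of (4), the pair attached to $r(x_i)$ is nonincreasing. Hence it is constant from some index $i_0$ on. From then on, the extension of $r(x_i)$ by the $i$th step is a candidate for $r(x_{i+1})$. So $|r(x_{i_0+i})|\ge i$, and $e(x_{i_0+i})\le Cb_i$.

Under the uniform bound we have $C\equiv1$ and $\rho\equiv0$. The same argument then applies to every run, with $i_0=0$. ∎

With one additional scalar, a single rule preserves these rates and the properties in Corollary (11) at the same time.

**(18) Corollary.** *Let $X$ be separable, and consider any algorithm of the form (1). Allow the test sets to depend on the iteration number. There is a rule $\mu(x,i)$ such that each infinite run $\omega$ that uses it, starting from an initial point of (1), satisfies $I(\omega)\subset I(\omega')$ for some infinite run $\omega'$ of (1).*

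*Proof.* Apply Theorem (10) on $X\times\mathbb N$, with solution set $\Sigma\times\mathbb N$ and with the second component counting iterations from $0$. No run has an accumulation point in this space, so Assumption (2) holds. ∎

If the counter is written as $\varepsilon_i=2^{-i}$, the resulting method has the form of Algorithm Model (21) of [14]. In this sense the single scalar of that model can replace an arbitrary memory.

We finish by showing that two of our restrictions cannot be removed.

**(19) Theorem.** *A metric space $X$ is separable if and only if every algorithm (1) on $X$ that satisfies Assumption (2) has a reset rule for which all accumulation points of infinite runs of (4) are solutions. On a nonseparable space, even rules $\mu(x,i)$ are insufficient.*

*Proof.* One direction is Corollary (11). Suppose that $X$ is not separable. Then it contains an uncountable set $Y$ whose points are at mutual distances at least some $\delta>0$. Let $\Sigma$ be disjoint from $Y$, let $M$ be the family of finite subsets of $Y$, let $S=Y\times\{\emptyset\}$, and put
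$$A(x,F)=\{(x',F\cup\{x\})\mid x'\in Y\setminus(F\cup\{x\})\}.$$
No run repeats a point, so no run has an accumulation point.

Let $\mu(x,i)$ be any rule. We claim that there is an $x\in Y$ such that, for every $i$, some $y_i\in Y\setminus\{x\}$ satisfies
$$y_i\notin\mu(x,2i),\qquad x\notin\mu(y_i,2i+1).$$
Otherwise there are an index $i$ and a countably infinite set $Y_0\subset Y$ such that this fails at $i$ for every $x\in Y_0$. Choose $y\in Y$ outside the countable set $Y_0\cup\bigcup_{x\in Y_0}\mu(x,2i)$. Since $\mu(y,2i+1)$ is finite, some $x\in Y_0$ lies outside it. This is a contradiction.

The rule therefore permits the run $x,y_0,x,y_1,\dots$, which accumulates at $x\notin\Sigma$. ∎

The weaker guarantee that *some* accumulation point is a solution, which is the usual one for conjugate gradient methods, can require memory even on an interval. The following example uses delays of the kind found in games on infinite graphs; compare [2].

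**(20) Example.** Let $X=[0,2]$, $\Sigma=\{0\}$ and $M=\{1,2,\dots\}$. Choose distinct points $a_{n,d}\in[1,2]$, for $n\ge1$ and $d\ge0$, and put $z_n=1/(n+1)$. A run starts at any $a_{1,d}$ with $m=1$ and moves as follows.

- From $a_{n,d}$ with $d\ge1$, it moves to $a_{n,d-1}$.
- From $a_{n,0}$, it moves to any $a_{n+1,d}$ if $n<m$, and to $z_n$ if $n\ge m$.
- From $z_n$, it moves to any $a_{1,d}$ and increases $m$ by one. No other move changes $m$.

Every run visits $z_1,z_2,\dots$ and so accumulates at $0$.

Consider any rule $\mu(x,i)$. Suppose first that, for some $n$, we have $\mu(a_{n,0},i)\le n$ for infinitely many $i$. The delays $d$ can be chosen so that $a_{n,0}$ is reached only at such times. The run then stays in $[z_n,2]$. If there is no such $n$, sufficiently long delays keep the run in $[1,2]$ forever. In either case the rule permits a run with no accumulation point in $\Sigma$.

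## Conclusion

Polak's passage from Zoutendijk's method to a one-step method is an instance of a general principle. On a separable metric space, any multistep algorithm whose accumulation points are all solutions has a reset rule with the same property. Convergence of the iterates and prescribed Q-rates can be retained along with it. For Borel randomized methods, the corresponding almost sure guarantees can be retained from a prescribed initial distribution.

The rules are constructed from the set of all possible runs on a given problem. We do not claim that they can be evaluated from local derivative information, and Example (5) shows that they may have to be discontinuous. Memory can thus be valuable for finding a good step cheaply, although under the hypotheses above it is never needed for a convergent choice of steps to exist.

## References

[1] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, (1978).

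[2] S. Bose, R. Ibsen-Jensen, D. Purser, P. Totzke and P. Vandenhove, "The power of counting steps in quantitative games," *Proceedings of CONCUR*, (2024).

[3] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton and L. E. A. Simões, "Gradient sampling methods for nonsmooth optimization," arXiv:1804.11003, (2018).

[4] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Automatic Control*, 42, (1997) 1394–1407.

[5] F. Galvin and R. Telgársky, "Stationary strategies in topological games," *Topology and its Applications*, 22, (1986) 51–69.

[6] E. Grädel and I. Walukiewicz, "Positional determinacy of games with infinitely many priorities," *Logical Methods in Computer Science*, 2 (4), (2006).

[7] T. P. Hill, "On the existence of good Markov strategies," *Trans. Amer. Math. Soc.*, 247, (1979) 157–176.

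[8] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, (1995).

[9] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Systems and Control Letters*, 52, (2004) 349–359.

[10] S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke, "Transience in countable MDPs," *Proceedings of CONCUR*, (2021).

[11] R. Klessig, "A general theory of convergence for constrained optimization algorithms that use antizigzagging provisions," *SIAM J. Control*, 12, (1974) 598–608.

[12] D. Ornstein, "On the existence of stationary optimal strategies," *Proc. Amer. Math. Soc.*, 20, (1969) 563–569.

[13] E. Polak, *Computational Methods in Optimization: A Unified Approach*, Academic Press, New York, (1971).

[14] E. Polak and S. Tishyadhigama, "New convergence theorems for a class of feasible directions algorithms," Memorandum UCB/ERL M78/25, University of California, Berkeley, (revised 1980).

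[15] W. M. Schmidt, "On badly approximable numbers and certain games," *Trans. Amer. Math. Soc.*, 123, (1966) 178–199.

[16] R. E. Strauch, "Negative dynamic programming," *Ann. Math. Statist.*, 37, (1966) 871–890.

[17] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, Amsterdam, (1960).
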